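# Dynamic Pricing in Electricity Markets: Existence under Designed Tie-Breaking & Learning in Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an infinite-horizon uniform-price market in which hydroelectric generators compete in prices. Garcia, Campos-Nañez and Reitzes showed that bidding "indifference" prices yields a Markov Perfect Equilibrium (MPE) if capacities are equal, dispatch is all or nothing, and a self-consistent system of such prices exists. We prove that every finite-state market, with any number of generators, unequal capacities and fractional dispatch, has an exact stationary MPE, provided that ties between equal bids are broken by a lottery chosen for that market. Bids may be mixed in general. At every state with equal capacities and all-or-nothing dispatch, they are pure and are given by indifference prices. Some choice of tie rule is necessary: under uniform tie-breaking, there is a market with three generators and time-varying demand that has no $\varepsilon$-equilibrium for small $\varepsilon$. For two generators we give a learning procedure that converges to an exact MPE without any monotonicity assumption. It covers reservoirs with unit production capacity and unit demand under every tie rule, and arbitrary capacities under one fixed priority rule.

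Subject Classification: Games: Stochastic, Bidding/Auctions; Natural Resources: Energy.

## 1 Introduction

A hydroelectric generator pays nothing for its fuel, but water released today cannot be sold later. The value of stored water depends on future prices, and those prices depend on how much water each competitor retains. Opportunity costs and equilibrium bids must therefore be determined together.

Garcia, Reitzes and Stacchetti (2001) solved this problem for two generators with small reservoirs, and Moita and Monte (2020) studied two generators on the same river. Related models deal with capacity-constrained auctions without storage (von der Fehr and Harbord (1993)) and with inventories that are never replenished (Dudey (1992), Martínez-de-Albéniz and Talluri (2011)).

Our starting point is Garcia, Campos-Nañez and Reitzes (2005), hereafter GCR. They define a generator's *indifference price* as the price at which releasing and storing water are equally attractive. Their Theorem 1 states that an MPE results when all generators bid these prices, except that the marginal one bids $\delta$ below the lowest unsuccessful bid. The theorem requires equal capacities that divide demand (their Assumption 1), and fractional dispatch is left open. It also presupposes a strategy that reproduces its own indifference prices. The existence of such a strategy, and the convergence of a learning procedure (their Theorem 2), are addressed only when indifference prices are monotone in strategies (their Assumption 2).

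This paper obtains three results.

1. Every market has an exact stationary MPE under a suitable lottery for breaking ties (Theorem 1). Neither assumption of GCR is used. Wherever their Assumption 1 holds, bids are pure and have the indifference-price form. Elsewhere they may be mixed.
2. The lottery cannot in general be uniform. With two generators, $\varepsilon$-equilibria exist under every tie rule. With three generators, fractional dispatch and time-varying demand, they can fail to exist under the uniform rule (Theorem 2).
3. With two generators, an exact MPE can be learned from observed inflows, from any starting point and at an explicit rate (Theorem 3). This holds in GCR's model with unit capacities and demand under any tie rule, and in every duopoly under a fixed priority rule.

Treating the tie rule as part of the solution is the idea of Simon and Zame (1990); see also He and Sun (2015). Their theorem concerns one-shot games and yields mixed strategies and an unspecified sharing rule. Here the rule also affects continuation values, and we determine its form.

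Each period of our game is an auction with externalities, because a generator cares about which rival is dispatched. For a single item, pure equilibria of such auctions were constructed by Jehiel and Moldovanu (1996), Funk (1996), and Paes Leme, Syrgkanis and Tardos (2012). The last paper also treats finite sequences of auctions by backward induction. The pure-strategy part of Theorem 1 allows any number of units per period and gives stationarity over an infinite horizon. Its key step is to break ties by the rejective sampling of Hájek (1964), which reduces all externalities to one indifference price per generator.

Section 2 illustrates this idea. Section 3 sets out the model, Section 4 proves Theorems 1 and 2, and Section 5 treats learning.

## 2 Illustrative Example

Three generators, indexed modulo 3, each have a full reservoir of one unit. Demand is one unit, the price cap is 26, and the discount factor is $1/2$. There are two trading periods.

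In the second period, scenario $i=1,2,3$ occurs with probability $6/13$, $3/13$, $4/13$ respectively. In scenario $i$, generator $i-1$ is out of service, reservoir $i$ is refilled, and reservoir $i+1$ is not. Generator $i$ then earns 26 if $i+1$ sold in the first period. Otherwise the two compete and the price is zero.

The continuation value of $i$ is thus $h_i$ if $i+1$ sells in the first period and zero otherwise, where $h=(6,3,4)$. Its indifference price is
$$\tilde p_i=h_i z_i,$$
where $z_i$ is the probability that $i+1$ rather than $i-1$ would sell if $i$ withheld.

Suppose that generators are ranked by their indifference prices and that ties are broken uniformly. If the three prices were equal, each $z_i$ would be $1/2$, giving the unequal prices $(3,\tfrac32,2)$. So $\tilde p_{i+1}>\tilde p_{i-1}$ for some $i$. Then $\tilde p_i=0<\tilde p_{i+1}$, so $z_{i-1}=1$ and $\tilde p_{i-1}>\tilde p_i$. This gives $z_{i+1}=0$ and $\tilde p_{i+1}=0$, a contradiction. No self-consistent indifference prices exist.

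Now break ties with probabilities proportional to $(1,1,2)$. If all bids are equal, then $z=(\tfrac13,\tfrac23,\tfrac12)$ and $\tilde p=(2,2,2)$. It is an equilibrium for every generator to bid 2.

## 3 A General Formulation

A *market* has generators $i=1,\dots,n$, a finite state space $S$, a discount factor $\beta\in(0,1)$ and a price cap $c^*>0$. At state $s$, demand is a positive integer $D(s)$, and generator $i$ has integer capacity $x_i(s)\ge0$. Since nobody can sell more than is demanded, we truncate capacities so that $x_i(s)\le D(s)$. The *active* generators form the set $N(s)=\{i:x_i(s)>0\}$. We omit $s$ when it is fixed.

Active generators simultaneously submit bids $b_i\in\mathcal P=[0,c^*]$ and are placed in a *merit order* of nondecreasing bids. Generator $i$ produces
$$q_i=\min\Big\{x_i,\ \Big(D-\sum_{j\text{ before }i}x_j\Big)^+\Big\}.$$
The price $p^*(b)$ is the bid of the last generator that produces. In a shortage, when $\sum_i x_i<D$, the price is $c^*$.

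Generator $i$ earns $p^*(b)q_i-C_i(s,q_i)$, where $C_i$ is an arbitrary cost function. The next state is $g(s,q,\xi)$, where the shocks $\xi$ are i.i.d. with finite support.

The *reservoir model* of GCR is the case where demand is constant, $C_i=0$, the state lists the reservoir levels, and
$$g_i(s,q,\xi)=\min\{s_i-q_i+\xi_i,\ K_i\}.$$
Inflows are nonnegative integers, and may be truncated at $K_i$. A generator is active when its level is at least its production capacity. Our formulation also admits thermal plants, cascades, outages and varying demand.

A state is *contested* if $\sum_i x_i>D$. At any other state, dispatch does not depend on bids. All equilibria that we construct have every generator bid $c^*$ there.

### 3.1 Tie Rules

A *tie rule* assigns to each state and bid profile, measurably, a distribution over merit orders. It is announced in advance and never places a higher bid before a lower one. The *uniform rule* orders equal bids uniformly at random.

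In a *ticket lottery*, generator $i$ bidding $p$ at state $s$ receives an independent ticket in $[0,1]$, whose distribution depends only on $(i,s,p)$. Equal bids are ordered by ticket, and equal tickets by index. The uniform rule is the case of uniformly distributed tickets. A second kind of rule, the weighted lottery, is defined in Section 4.2.

### 3.2 Stationary Markov Perfect Equilibrium

A stationary strategy $\pi_i$ assigns a distribution on $\mathcal P$ to each state. Generators randomize independently. Given a tie rule, $\pi$ is a stationary *$\varepsilon$-MPE* if, from every state, no generator can gain more than $\varepsilon$ in expected discounted profit by any deviation, including a history-dependent one. It is an *MPE* if this holds with $\varepsilon=0$.

## 4 Existence and Characterization of MPE

### 4.1 Valuation

Given functions $V_i:S\to\mathbb R$, let
$$W_i(s,q)=-C_i(s,q_i)+\beta\,E\,V_i(g(s,q,\xi)).\tag{1}$$
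Let $\Gamma(s,V)$ be the one-shot auction with payoffs $p^*(b)q_i+W_i(s,q)$. At an uncontested state, bidding $c^*$ is optimal, and the values we seek satisfy
$$V_i(s)=c^*x_i(s)+W_i(s,x(s)).\tag{2}$$

**Lemma 1:** *Suppose that, for every $s$, $\pi(s)$ is an $\varepsilon$-equilibrium of $\Gamma(s,V)$ with expected payoffs $V(s)$. Then $\pi$ is a stationary $\varepsilon/(1-\beta)$-MPE with value $V$.*

**Proof:** The function $V$ solves the policy evaluation equation of $\pi$, whose solution is unique. Under any deviation and after any history, expected current profit plus $\beta V_i(s_{t+1})$ is at most $V_i(s_t)+\varepsilon$. Multiply by $\beta^t$, take expectations and sum over $t$. ■

### 4.2 Weighted Lotteries and Indifference Prices

Call a contested state *regular* if all active generators have the same capacity $x$ and $D=mx$ for an integer $m$. Under GCR's Assumption 1, every contested state is regular. Dispatch at a regular state is described by the set $A$ of $m$ winners, and we write $W_i(A)$ for (1).

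A *scheme* consists of a complete, transitive priority order $\preceq$ on $N$ and weights $w_i>0$. We write $i\prec j$ if $i$ has strictly higher priority than $j$, and $i\sim j$ if they are in the same class. A set $A\subseteq T$ is *initial* in $T$ if no member of $T\setminus A$ strictly precedes a member of $A$. Let $\Lambda(T,\ell)$ be the distribution on initial $\ell$-element subsets of $T$ with probabilities proportional to $\prod_{i\in A}w_i$.

The *weighted lottery* of the scheme works as follows. If the generators in $T$ bid the clearing price and $\ell$ places remain, those places are filled according to $\Lambda(T,\ell)$. Other ties do not affect the outcome.

For a positive vector $\theta$, let $\Lambda_\theta(T,\ell)$ be the distribution on *all* $\ell$-element subsets of $T$ with probabilities proportional to $\prod_{i\in A}\theta_i$. If $\theta^k_j/\theta^k_i$ tends to $0$ for $i\prec j$, and to $w_j/w_i$ for $i\sim j$, then
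$$\Lambda_{\theta^k}(T,\ell)\to\Lambda(T,\ell).\tag{3}$$
Indeed, a set that is not initial has vanishing weight relative to a set obtained from it by one exchange. Two initial sets of equal size differ only within one class, so their weight ratio has the required limit.

Given a scheme, define the value of withholding and the *indifference price* of $i\in N$ by
$$O_i=E_{A\sim\Lambda(N\setminus i,\,m)}W_i(A),\qquad 
\tilde p_i=\frac1x\Big(O_i-E_{A\sim\Lambda(N\setminus i,\,m-1)}W_i(A\cup\{i\})\Big).\tag{4}$$
The next lemma shows that $\tilde p_i$ acts as an ordinary marginal cost, whatever the externalities.

**Lemma 2:** *Suppose that the rivals of $i$ bid so that $j\preceq l$ implies $b_j\le b_l$. Under the weighted lottery, the expected payoff of $i$ from any bid $b_i$ is*
$$O_i+x\,y_i(b)\,\big(p^*(b)-\tilde p_i\big),\tag{5}$$
*where $y_i(b)$, the probability that $i$ is dispatched, is nonincreasing in $b_i$.*

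**Proof:** Order the generators by bid and then by $\preceq$, and let $\rho_j$ be the rank of $j$'s class in this new order. On $N\setminus i$ the new order agrees with $\preceq$. Put $\theta^k_j=w_jk^{-\rho_j}$. By (3), applied to the new order, the winning set has distribution $\lim_k\Lambda_{\theta^k}(N,m)$.

Under $\Lambda_{\theta^k}(N,m)$, the distribution of $A$ given $i\notin A$ is $\Lambda_{\theta^k}(N\setminus i,m)$. The distribution of $A\setminus i$ given $i\in A$ is $\Lambda_{\theta^k}(N\setminus i,m-1)$. By (3), these converge to the two distributions in (4), neither of which depends on $b_i$. This proves (5).

If $i$ can win with the bid $b_i'$, then at most $m-1$ rivals bid strictly less than $b_i'$. Every lower bid therefore wins with certainty, which proves monotonicity. ■

A scheme is *consistent* if $\tilde p_i<\tilde p_j$ implies $i\prec j$. We do not assume that indifference prices lie in $\mathcal P$, and write $[z]=\min\{c^*,\max\{0,z\}\}$.

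For a consistent scheme, list the generators as $i_1\preceq i_2\preceq\cdots$ and put $\hat p=[\tilde p_{i_{m+1}}]$. The *indifference bids* are
$$b_i=\begin{cases}\hat p& i\sim i_m,\\ [\tilde p_i]&\text{otherwise.}\end{cases}\tag{6}$$
These are the bids of GCR, with priority taking the place of undercutting by $\delta$.

**Lemma 3:** *If the scheme is consistent, the bids (6) form an equilibrium of $\Gamma(s,V)$ under its weighted lottery. The price is $\hat p$ and the winning set has distribution $\Lambda(N,m)$.*

**Proof:** By consistency, $j\preceq l$ implies $b_j\le b_l$. Also $b_{i_m}=b_{i_{m+1}}=\hat p$. This gives the price and the winning set, and shows that Lemma 2 applies.

Every generator has at least $m$ rivals bidding at most $\hat p$, so no deviation raises the price. By (5), it suffices to show that $b_i$ maximizes $y_i$ when $\tilde p_i<\hat p$, and minimizes it when $\tilde p_i>\hat p$.

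Let $\tilde p_i<\hat p$. If $\tilde p_i<\tilde p_{i_{m+1}}$, then $i\prec i_{m+1}$ and $y_i=1$. Otherwise $\tilde p_{i_{m+1}}\le\tilde p_i<\hat p$, which forces $\hat p=0$ and $b_i=0$.

Let $\tilde p_i>\hat p$. If $\tilde p_i>\tilde p_{i_{m+1}}$, then $y_i=0$. Otherwise $\hat p<\tilde p_i\le\tilde p_{i_{m+1}}$, which forces $\hat p=c^*$ and $b_i=c^*$. ■

### 4.3 Existence of MPE

**Theorem 1:** *For every market there exist a tie rule and a stationary MPE under that rule with the following properties.*

*(a) At each regular state, the rule is the weighted lottery of a scheme that is consistent for the equilibrium values, and the generators submit the pure indifference bids (6).*

*(b) At each other contested state, the rule is a ticket lottery, and bids may be mixed.*

*In particular, if capacities are equal and divide demand, the MPE is in pure strategies.*

**Proof:** We solve a sequence of smoothed problems and pass to the limit. At regular states we use logit smoothing, in the spirit of McKelvey and Palfrey (1995).

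*Step 1: Smoothed problems.* Choose $M$ such that $c^*D(s)+|C_i(s,q_i)|\le(1-\beta)M$ for all $i,s,q_i$. Fix an integer $k\ge1$ and divide $\mathcal P$ into $k$ closed *cells* of equal length. The unknowns are:

- values $V_i(s)\in[-M,M]$ for all $i$ and $s$;
- a vector $z(s)\in[-2M,2M]^{N(s)}$ at each regular state;
- a distribution $\alpha_i(s)$ over cells, for each active $i$ at each other contested state.

We map these unknowns to new ones $(V',z',\alpha')$. At an uncontested state, $V'(s)$ is the right-hand side of (2).

At a regular state, put $\theta_i=e^{-kz_i}$. Let $z_i'$ be the indifference price (4), computed with $\Lambda_\theta$ in place of $\Lambda$. For every generator $i$, let
$$V_i'(s)=E_{A\sim\Lambda_\theta(N,m)}\big\{[z_{(m+1)}]\,x\,1_{\{i\in A\}}+W_i(A)\big\},\tag{7}$$
where $z_{(m+1)}$ is the $(m+1)$-th smallest coordinate of $z$.

At any other contested state, consider the finite game obtained from $\Gamma(s,V)$ by letting each active generator choose a cell and bid uniformly within it. Ties have probability zero. Let $\alpha_i'$ be any mixed best reply to $\alpha_{-i}$, and let $V'(s)$ be the expected payoffs under $\alpha$.

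This correspondence maps a compact convex set into itself, has a closed graph, and has nonempty convex values. By Kakutani's theorem it has a fixed point $(V^k,z^k,\alpha^k)$. Pass to a subsequence along which $V^k\to V$ and $z^k\to z$. Then (2) holds at uncontested states. We will pass to further subsequences finitely many times.

*Step 2: Regular states.* We may assume that each ratio $\theta_i^k/\theta_j^k$ has a limit $\kappa_{ij}\in[0,\infty]$. Declare $i\preceq j$ when $\kappa_{ij}>0$. This relation is complete and transitive. In each class fix a member $j$, and put $w_i=\kappa_{ij}$ for all $i$ in that class.

The hypothesis of (3) now holds. Taking limits in the fixed-point equation for $z^k$ shows that $z_i$ is the indifference price $\tilde p_i$ of this scheme. If $\tilde p_i<\tilde p_j$, then
$$\theta_j^k/\theta_i^k=e^{-k(z_j^k-z_i^k)}\to0,$$
so $i\prec j$. The scheme is therefore consistent. By Lemma 3 and the limit of (7), the bids (6) form an equilibrium of $\Gamma(s,V)$ with payoffs $V(s)$.

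*Step 3: Rescaling bids at the remaining states.* Distinct bids may merge as $k\to\infty$. To retain their order we change scale. Let $\nu=|N|$, let $B_i^k$ be the distribution function of $i$'s bid, and put
$$H^k(b)=\frac{b/c^*+\sum_{i\in N}B_i^k(b)}{\nu+1},\qquad \varphi^k=(H^k)^{-1},\qquad G_i^k=B_i^k\circ\varphi^k .$$
The map $H^k$ is an increasing homeomorphism from $\mathcal P$ onto $[0,1]$. The *ticket* $t_i=H^k(b_i)$ has distribution function $G_i^k$.

The nondecreasing functions $\varphi^k/c^*$ and $G_i^k$, $i\in N$, sum to $(\nu+1)t$, so each is $(\nu+1)$-Lipschitz. By the Arzelà–Ascoli theorem, we may assume that $\varphi^k\to\varphi$ and $G_i^k\to G_i$ uniformly. Each $G_i$ is a continuous distribution function, and $\varphi$ is continuous, nondecreasing and onto $\mathcal P$.

For a ticket vector $t$, let $q(t)$ and $\mu(t)$ be the dispatch and the marginal generator when the merit order follows tickets, with equal tickets ordered by index. Define
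$$U_i(t)=\varphi(t_{\mu(t)})\,q_i(t)+W_i(s,q(t)),$$
and, for active $i$,
$$u_i(t_i)=\int U_i(t)\,dG_{-i}(t_{-i}),\qquad \Phi_i(\tau)=\int_0^\tau\big(u_i-V_i(s)\big)\,dG_i .$$
Define $U_i^k,u_i^k,\Phi_i^k$ in the same way from the $k$-th fixed point.

We have $U_i^k\to U_i$ uniformly. Moreover, $U_i$ is bounded and is continuous wherever the tickets are distinct. Since the $G_j$ have no atoms, weak convergence of product measures gives
$$\int U_i\,dG=V_i(s)\quad\text{for every generator } i.\tag{8}$$
The same argument gives $u_i^k(\tau^k)\to u_i(\tau)$ whenever $\tau^k\to\tau$. Hence $u_i$ is continuous and $u_i^k\to u_i$ uniformly. It follows that $\Phi_i^k\to\Phi_i$ pointwise. This convergence is also uniform, because the $\Phi_i^k$ have a common Lipschitz constant.

*Step 4: Incentives in the limit.* In the $k$-th finite game, no cell pays $i$ more than $V_i^k(s)$, and every cell that $i$ uses pays exactly this amount. Thus, for each cell $I$, the interval $H^k(I)$ contains a point where $u_i^k\le V_i^k(s)$, and $\Phi_i^k$ vanishes at both of its endpoints.

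For $p\in\mathcal P$ write $\varphi^{-1}(p)=[t^-(p),t^+(p)]$. For all but countably many $p$, this interval is a single point $\tau$. For such $p$, choose cells $I^k$ containing $p$. Any limit point $\tau'$ of a sequence $\tau^k\in H^k(I^k)$ satisfies $\varphi(\tau')=p$, so the intervals $H^k(I^k)$ shrink to $\tau$. Therefore $u_i(\tau)\le V_i(s)$ and $\Phi_i(\tau)=0$.

Now approach an arbitrary $p$ from above and from below by such prices. At the two ends of $\mathcal P$, use $t^-(0)=0$, $t^+(c^*)=1$ and $\Phi_i(0)=\Phi_i(1)=0$. By continuity,
$$\Phi_i(t^-(p))=\Phi_i(t^+(p))=0\quad\text{for all }p,\tag{9}$$
$$u_i(t^+(p))\le V_i(s)\ \text{ for }p<c^*,\qquad u_i(t^-(c^*))\le V_i(s).\tag{10}$$

*Step 5: The ticket lottery.* Suppose that $i$ bids $p$. If $\varphi^{-1}(p)$ has positive $G_i$-probability, draw its ticket from $G_i$ conditioned on that interval. Otherwise give it the ticket $t^+(p)$, or $t^-(c^*)$ if $p=c^*$. This rule is measurable, because the first case occurs for only countably many $p$ and $t^+$ is monotone.

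Let $\pi_i(s)$ be the distribution of $\varphi(t_i)$ for $t_i\sim G_i$. A generator that follows $\pi_i(s)$ has a ticket with distribution $G_i$. Since every ticket lies in $\varphi^{-1}(b_i)$, ordering by bid and then by ticket is the same as ordering by ticket alone.

By (8), the profile $\pi(s)$ has payoffs $V(s)$. The payoff to $i$ from any bid is the expectation of $u_i$ at its ticket. This equals $V_i(s)$ in the first case, by (9), and is at most $V_i(s)$ in the second, by (10). So $\pi(s)$ is an equilibrium of $\Gamma(s,V)$, and Lemma 1 completes the proof. ■

To recover the strategy of GCR, suppose that every contested state is regular and that its indifference prices are distinct and lie in $\mathcal P$. Lower the marginal bid in (6) by a small $\delta>0$. All bids are then distinct, so (5) holds under every tie rule. No deviation in $\Gamma(s,V)$ pays more than $V_i(s)$, and conforming pays at least $V_i(s)-\delta D(s)$. Summing as in Lemma 1 shows that this strategy is an $O(\delta)$-MPE under every tie rule.

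### 4.4 The Role of the Tie Rule

We first fix notation for two generators $i\ne j$ at a contested state. Generator $i$ produces $x_i$ if it is first and $r_i=D-x_j$ if it is last. The difference $d=x_1+x_2-D>0$ is the same for both generators. Let $F_i$ and $L_i$ be the values of $W_i$ when $i$ is first and last, and define the indifference price for the $d$ contested units by
$$\tilde p_i=(L_i-F_i)/d.\tag{11}$$
If $i$ is last, it receives $b_ir_i+L_i$. If it is first, it receives $b_jx_i+F_i$ when $x_i<D$, and $b_ix_i+F_i$ when $x_i=D$. At a common bid $b$, the advantage of being first is $d(b-\tilde p_i)$.

**Theorem 2:** *(a) With two generators, a stationary $\varepsilon$-MPE exists for every market, every tie rule and every $\varepsilon>0$.*

*(b) There is a market with three hydro generators, no inflows, and a demand that changes once, which under the uniform rule has no $10^{-5}$-Nash equilibrium from its initial state, even in history-dependent mixed strategies.*

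**Proof:** (a) Restrict bids to a grid of mesh $h$ that contains $0$ and $c^*$. By Fink (1964), every discounted stochastic game with finitely many players, states and actions has a stationary equilibrium. Let $V$ be the value of such an equilibrium of the restricted game.

In $\Gamma(s,V)$ at a contested state, round an off-grid bid $b_i$ down if $b_i\ge\tilde p_i$, and up otherwise. Against a grid bid, this changes the price by at most $h$. The order changes only if the rounded bid ties with the rival's, and the direction of rounding ensures that this change costs at most $dh$. At an uncontested state, rounding up costs nothing. So off-grid bids gain at most $2hD(s)$, and Lemma 1 applies.

(b) Let $c^*=1$ and $\beta=3/5$. Production capacities are $(2,2,20)$ and initial levels are $(3,3,20)$. As in GCR, production is costless and a generator is active when its level is at least its capacity. Demand is 3 initially and 25 thereafter.

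Every later period is a shortage, so only the initial bids matter. Measure each payoff relative to not being dispatched initially. A small generator ($i=1,2$) receives $p$ for selling one unit at price $p$, and $2p-6/5$ for selling two. Generator 3 receives 0 if it is last, and between $-12$ and $-9$ otherwise.

Suppose that independent random bids $b_1,b_2,b_3$ form an $\varepsilon$-equilibrium with $\varepsilon=10^{-5}$. Put $a_i=P(b_i=1)$, $Y=\max\{b_1,b_2\}$ and $\eta=1/100$.

First let a small generator replace the bid 1 by a bid tending to 1 from below. In the limit, its payoff is unchanged if $b_3<1$. It rises from $1/2$ to $1$ if generator 3 is the only rival bidding 1, and from $13/30$ to $4/5$ if both rivals bid 1. Both gains exceed $1/3$, so $a_ia_3\le3\varepsilon$ for $i=1,2$.

Next, let $\lambda(b)$ be the probability that generator 3 is not last when it bids $b<1$. Then $\lambda(b)\ge P(Y=1)$ and $\lambda(b)\ge\frac12P(Y\ge b)$. This bid pays at most $-9\lambda(b)$, whereas the bid 1 pays at least
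$$-12\cdot\tfrac23\,P(Y=1)\ge-8\lambda(b).$$
Hence $P(Y\ge b_3,\ b_3<1)\le2\varepsilon$. Together with the previous paragraph, this gives
$$P(Y\ge b_3)\le8\varepsilon\le\eta^2 .$$

Let $t$ be the smallest number with $P(Y>t)\le\eta$. Then $P(Y\ge t)\ge\eta$, so independence gives $P(b_3\le t)\le\eta$. In particular, $t<1$.

By a bid tending to $t$ from above, either small generator sells one unit at price $t$ with limiting probability at least $1-2\eta$. It never receives less than $-6/5$. Its equilibrium payoff is therefore at least $t-\frac{22}{5}\eta-\varepsilon$.

On the event $Y\le t<b_3$, which has probability at least $1-2\eta$, the small generators together receive $3Y-6/5$. They never receive more than $9/5$ together. Hence
$$2t-\tfrac{44}{5}\eta-2\varepsilon\le3t-\tfrac65+6\eta .$$
This gives $t\ge\frac65-15\eta-2\varepsilon>1$, a contradiction. ■

In this example, both small generators want to be the one that is partly dispatched. If ties are instead resolved in the order $1,2,3$, it is an exact equilibrium for all three to bid the cap.

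## 5 Learning Dynamic Equilibrium in Duopoly

We now take $n=2$ and use the notation of (11). There are two settings.

**Setting A:** *The market is the reservoir model with production capacities and demand equal to 1. Reservoir sizes, the joint distribution of inflows and the tie rule are arbitrary.*

**Setting B:** *The market is arbitrary. Generator 1 is first at every tie below $c^*$ and last at a tie at $c^*$.*

Setting A contains GCR's illustrative example, with their tie rule. In both settings we select stage equilibria so that the value equations split into two contractions. We use the following device, due to Blume (2003).

**Lemma 4:** *Suppose that $x_1=x_2=D$, $0\le p<c^*$, $\tilde p_i<p\le\tilde p_j$, and $\eta=\min\{c^*-p,\ p-\tilde p_i\}$. Under any tie rule, it is an equilibrium of $\Gamma(s,V)$ for $i$ to bid $p$ and for $j$ to bid uniformly on $[p,p+\eta]$. The payoffs are $Dp+F_i$ and $L_j$.*

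**Proof:** Generator $j$ can sell only at prices at most $p\le\tilde p_j$, so it cannot gain. If $i$ bids $p+t$ with $0\le t\le\eta$, its expected surplus per unit over withholding is
$$(p-\tilde p_i+t)(1-t/\eta)\le(p-\tilde p_i)(1-t^2/\eta^2)\le p-\tilde p_i .$$
Bids outside this interval do no better. ■

### 5.1 Unit Capacities

In Setting A, let the price at a contested state be the average of the two indifference prices. The value equations are (2) at uncontested states, and
$$V_i(s)=\max\{p(s)+F_i,\ L_i\},\qquad p(s)=\tfrac12(\tilde p_1+\tilde p_2)\tag{12}$$
at contested states. At a contested state, generator $i$ bids uniformly between $[p(s)]$ and $[\max\{p(s),\tilde p_i\}]$. If these endpoints coincide, the bid is pure.

**Lemma 5:** *In Setting A, equations (2) and (12) have a unique solution. It satisfies $0\le p(s)\le\beta c^*$, and the associated bids form an MPE.*

**Proof:** Let $e_1,e_2$ be the unit vectors, and let $\wedge$ denote the coordinatewise minimum. For $f:S\to\mathbb R$ and $s\in\mathbb Z_+^2$, put $\bar f(s)=\beta Ef((s+\xi)\wedge K)$ and
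$$Tf(s)=\begin{cases}\frac12\bar f(s-e_1)+\frac12\bar f(s-e_2)&s_1,s_2>0,\\ c^*+\bar f(s-e_1)&s_1>0=s_2,\\ -c^*+\bar f(s-e_2)&s_2>0=s_1,\\ \bar f(0)&s=0.\end{cases}$$

Let $Z=V_1-V_2$. The right-hand side of (12) equals $L_i+(p-\tilde p_i)^+$. Subtracting the expression for generator 2 from that for generator 1 gives
$$L_1-L_2+\tfrac12(\tilde p_2-\tilde p_1)=\tfrac12(F_1-L_2)+\tfrac12(L_1-F_2)=TZ(s).$$
The same subtraction in (2) also gives $TZ(s)$. Furthermore,
$$p(s)=\tfrac12\big(\bar Z(s-e_2)-\bar Z(s-e_1)\big).\tag{13}$$

The system is thus equivalent to $Z=TZ$ together with the equations for $V_2$, in which $p$ is given by (13). The map $T$ is a $\beta$-contraction in the supremum norm on $S$. For fixed $Z$, so is the map defining $V_2$. This proves existence and uniqueness.

To bound the price, associate with $f$ the increments
$$u(s)=f((s+e_1)\wedge K)-f(s),\qquad v(s)=f(s)-f((s+e_2)\wedge K).$$
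Let $\mathcal C$ be the set of functions with $u,v\ge0$ and $u+v\le2c^*$ on $S$. This set is closed and contains 0. We show that $T$ preserves it.

If $f\in\mathcal C$, the untruncated increments $\bar u(s)=\bar f(s+e_1)-\bar f(s)$ and $\bar v(s)=\bar f(s)-\bar f(s+e_2)$ are discounted averages of $u$ and $v$. So $\bar u,\bar v\ge0$ and $\bar u+\bar v\le2\beta c^*$ on $\mathbb Z_+^2$. The pair of untruncated increments of $Tf$ at $s$ is as follows.

- If $s_1,s_2>0$, it is the average of $(\bar u,\bar v)$ at $s-e_1$ and at $s-e_2$.
- If $s=0$, it is $(c^*,c^*)$.
- If $s_1=0<s_2$, it is $\big(c^*+\frac12(\bar u-\bar v),\ \bar v\big)$, evaluated at $s-e_2$.
- If $s_2=0<s_1$, it is $\big(\bar u,\ c^*+\frac12(\bar v-\bar u)\big)$, evaluated at $s-e_1$.

In each case both entries are nonnegative and their sum is at most $2c^*$. Truncation at $K$ can only replace entries by zero. Hence $T$ preserves $\mathcal C$, and $Z\in\mathcal C$. By (13), $p(s)=\frac12(\bar u+\bar v)(s-e_1-e_2)$ for $f=Z$, so $0\le p(s)\le\beta c^*$.

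If $\tilde p_i<\tilde p_j$, then $\tilde p_j-p=p-\tilde p_i$, and the bids are those of Lemma 4. If $\tilde p_1=\tilde p_2$, both generators bid this common price, and neither can sell at a higher one. In both cases we have a stage equilibrium with payoffs (12). Lemma 1 applies. ■

The equation $Z=TZ$ evaluates the difference in monopoly revenues when a fair coin decides every contested sale. It parallels the link between bidding games and random-turn games found by Lazarus et al. (1999).

### 5.2 Arbitrary Capacities

In Setting B, let $\gamma=c^*$ if $x_1<D$, and $\gamma=0$ if $x_1=D$. At a contested state, the equation for generator 1 is
$$V_1(s)=\max\{\gamma x_1+F_1,\ c^*r_1+L_1\}.\tag{14}$$
The following table gives the bids and the equation for generator 2.

| Capacities | Range of $\tilde p_1$ | $(b_1,b_2)$ | $V_2(s)$ |
|---|---|---|---|
| $x_1<D$ | $\tilde p_1<c^*$ | $(0,c^*)$ | $c^*r_2+L_2$ |
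| $x_1<D$ | $\tilde p_1\ge c^*$ | $(c^*,c^*)$ | $c^*x_2+F_2$ |
| $x_1=D$ | $\tilde p_1<-c^*r_1/d$ | $(0,0)$ | $L_2$ |
| $x_1=D>x_2$ | $\tilde p_1\ge-c^*r_1/d$ | $(c^*,0)$ | $c^*x_2+F_2$ |
| $x_1=x_2=D$ | $\tilde p_1\ge c^*$ | $(c^*,c^*)$ | $c^*x_2+F_2$ |
| $x_1=x_2=D$ | $0\le\tilde p_1<c^*$ | (uniform on $[p,p+\eta]$, $p$) | $\max\{Dp+F_2,\ L_2\}$ |

In the last row, $p=[\tilde p_1]$ and $\eta=\min\{c^*-p,\ (p-\tilde p_2)^+\}$.

**Lemma 6:** *In Setting B, equations (2), (14) and the table have a unique solution, and the associated bids form an MPE.*

**Proof:** Equations (2) and (14) define a $\beta$-contraction in $V_1$ alone. Its fixed point determines the row used at each state. The equations for $V_2$ then define another $\beta$-contraction.

In the first five rows, generator 1 bids $0$ or $c^*$. Under the tie rule, this fixes the merit order whatever generator 2 does. Generator 2 bids $c^*$ whenever its bid affects its revenue, so it cannot gain.

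Generator 1 can obtain at most $b_2x_1+F_1$ by being first, and at most $c^*r_1+L_1$ by being last. In each of these five rows, the range of $\tilde p_1$ implies that it receives the larger amount, and that this amount equals (14).

In the last row, if $\tilde p_2<p$, apply Lemma 4 with $i=2$. Otherwise both generators bid $p=\tilde p_1\le\tilde p_2$. Generator 1 sells and receives $Dp+F_1=L_1$, and neither generator can sell at a higher price. The payoffs again agree with (14) and the table, so Lemma 1 applies. ■

### 5.3 The Learning Algorithm and Its Convergence

The generators know the transition function $g$ and observe the shocks, but do not know their distribution. Starting from arbitrary estimates $V_1^1,V_2^1$, they proceed as follows for $k=1,2,\dots$

**(L.1) Estimate indifference prices.** Generator $i$ computes (1) and (11) from $V_i^k$ and the empirical distribution of the first $k$ shocks. It announces the resulting prices $\tilde p_i^k(s)$.

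**(L.2) Update bids and values.** The generators insert these estimates in the bid formulas of Section 5.1 or 5.2. They set $V_i^{k+1}$ equal to the right-hand sides of the corresponding value equations. In Setting B, the row of the table is selected using $\tilde p_1^k+k^{-1/3}$, and its entries are evaluated at the unshifted estimates.

**Theorem 3:** *(Convergence to an MPE) In Settings A and B, from any initial estimates, the values, the indifference prices and the endpoints of the bid distributions converge with probability 1 to those of the MPE in Lemma 5 or Lemma 6, respectively. With probability 1, all these errors are $O(\sqrt{\log k/k})$.*

**Proof:** Put $\epsilon_k=\sqrt{\log k/k}$. By the inequality of Hoeffding (1963), an empirical frequency based on $k$ observations differs from its probability by more than $\epsilon_k$ with probability at most $2k^{-2}$. By the Borel–Cantelli lemma, almost surely all frequencies have error $O(\epsilon_k)$. Fix such a sample path.

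Since $\epsilon_{k+1}/\epsilon_k\to1$, induction shows that, for any nonnegative sequence,
$$\Delta_{k+1}\le\beta\Delta_k+O(\epsilon_k)\quad\text{implies}\quad\Delta_k=O(\epsilon_k).\tag{15}$$

Let $X^k=V_1^k-V_2^k$ in Setting A and $X^k=V_1^k$ in Setting B, and let $X$ be the equilibrium counterpart. By the proofs of Lemmas 5 and 6, $X^{k+1}=T_kX^k$, where $T_k$ is the first contraction computed with the empirical distribution. Since $\|T_kX-X\|=O(\epsilon_k)$, (15) gives $\|X^k-X\|=O(\epsilon_k)$.

In Setting A, it follows from (13) that the estimate of $p(s)$ has error $O(\epsilon_k)$.

In Setting B, $\tilde p_1^k$ has error $O(\epsilon_k)=o(k^{-1/3})$. The shifted estimate therefore converges to $\tilde p_1$ and eventually lies above it. Each range in the table contains its finite left endpoint and excludes its right endpoint. So the correct row is eventually selected at every state.

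In either setting, for large $k$,
$$\|V_2^{k+1}-V_2\|\le\beta\|V_2^k-V_2\|+O(\epsilon_k).$$
By (15), both value functions have error $O(\epsilon_k)$, and so do both indifference prices. The endpoints of the bid distributions are Lipschitz functions of these prices, in Setting B once the row is fixed. ■

## 6 Conclusions

If the lottery for equal bids may be adapted to the market, an exact stationary MPE exists for any number of generators, with unequal capacities and fractional dispatch. With equal capacities and all-or-nothing dispatch, a weighted lottery makes bidding indifference prices self-consistent. Uniform tie-breaking guarantees approximate equilibrium for two generators, but not for three.

Some limits should be noted. Our two counterexamples use outages or varying demand, so they do not settle existence under the uniform rule in the reservoir model with constant demand. The learning theorem is confined to duopoly. The equilibria it selects can differ from those of GCR, because a generator may bid below its own indifference price. Whether a comparably simple procedure converges with three or more generators remains open.
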